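# Sequential Composition of Statistical Privacy by Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical privacy (SP) protects a database entry against an adversary who knows how the other entries are distributed but has not seen them. Exact answers can be private in this sense. However, every answer uses up uncertainty, and SP does not compose in general. The known general composition bounds need new or disjoint data for each query. For a fixed database and sampling rate $\lambda$, this allows $1/\lambda$ queries.

We prove that independent subsampling restores composition for quadratically many queries. If $k$ adaptively chosen private queries with boundedly many answers are evaluated on samples of one database, they leak no more than they would on $k$ independent databases, up to an additive error $\tilde O(k\lambda^2)$ for $k\ge1/\lambda$. No noise is added, the entries may have different distributions, and the critical value is arbitrary. The composition theorems of differential privacy therefore carry over to SP. An attack shows that the error and the limit $k\approx\lambda^{-2}$ are optimal up to logarithmic factors.

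**Keywords:** statistical privacy · sampling · adaptive composition · trade-off function

## 1 Introduction

Noiseless privacy [4], distributional differential privacy [3] and statistical privacy [6] use an adversary's uncertainty about the data in place of artificial noise. Their main weakness, compared with differential privacy (DP), is composition. Suppose that every entry consists of a name and a uniform bit. The parity of all bits is perfectly private. So is the same parity, flipped if a certain name occurs. Together, the two answers reveal whether the name occurs. For the more general Pufferfish framework, Bai et al. [1] show that composition requires DP-like constraints on the mechanisms.

Breutigam and Reischuk [7] proved that subsampling amplifies the SP of a single query, and asked how it affects composition. In [8] they gave composition bounds for disjoint samples, which permit at most $1/\lambda$ queries of rate $\lambda$. Bhaskar et al. [4] had earlier obtained composition by renewing part of the database between queries. Beyond $1/\lambda$ queries, entries must be reused. The adversary then learns about the entries that hide the critical one and can adapt later queries to them.

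Two results on adaptive data analysis are close to this problem. Blanc [5] showed that $k$ subsampled queries with $r$ answers reveal $O(rk\lambda)$ bits about an i.i.d. database, and have low bias for $k\ll\lambda^{-2}/r$. This controls the leakage about a typical value of an entry. SP concerns every value, including one that the queries single out. Bassily and Freund [2] proved adaptive composition for typical stability, which likewise compares only typical databases.

We establish four results.

- **A composition theorem.** Suppose each sampled query has $r$ answers and is $(2\lambda,\delta_1)$-SP on its own. Then $k\ge1/\lambda$ adaptive queries to one database can be simulated from queries to independent databases, with error $O(rk(\delta_1+\lambda^2\ln^3n))$ (Theorem 1). This holds even if all noncritical entries are disclosed afterwards.
- **The composition rules of DP.** Up to this error, advanced composition and the tensor product rule for trade-off functions hold for SP with unchanged parameters (Corollary 1, Theorem 5). Poisson sampling and sampling with replacement are covered as well.
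- **A matching attack.** For one-bit queries the error can be $\Omega(k\lambda^2)$, and $O(\lambda^{-2})$ queries can destroy privacy (Theorem 2).
- **Two further limits.** The dependence on $r$ must be polynomial, and $\delta$ cannot in general be negligible (Theorems 3 and 4).

Thus a curator who expects $k$ one-bit queries can use samples of size about $n/\sqrt k$ instead of $n/k$.

The proof is an induction over the rounds. If no entry dominates the answers so far, the transcript is almost independent of a random block of entries as large as a sample. In that case the next query behaves on the actual database almost as on a new one. Since it is private on a new database, no entry dominates its answer either. Rare answers make each step fail with some probability, and the main work is to show that these failures do not amplify. Comparing with a game that leaves out many entries is an idea of [5]. An induction that alternates between stability and generalization appears in [2].

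Section 2 gives the model and Section 3 the induction. Section 4 proves the composition theorem and its limits. Section 5 treats trade-off functions. The appendix contains a martingale estimate.

## 2 Preliminaries

Throughout, $n\ge2$, $1\le m\le n$, $\lambda=m/n$ and $L=\ln n$. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $x_+=\max(x,0)$, and TV for total variation distance.

**Definition 1 (Databases and Queries).** A database $X=(X_1,\dots,X_n)$ has independent entries in a standard Borel space $W$. Its distribution is $\mu=\mu_1\times\dots\times\mu_n$. Replacing the $j$-th factor by the point mass at $v$ gives $\mu_{j,v}$.

A *query* is a symmetric, possibly randomized function $F:W^m\to A$ with $|A|=r$. We write $F_a(y)$ for the probability of answer $a$ on input $y$. A *template* is an $m$-subset $\tau\subseteq[n]$. The sampled query $F\circ\mathrm{SAMP}$ draws a secret uniform template and returns $F(X_\tau)$.

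**Definition 2 (Statistical Privacy [6]).** A mechanism $M$ is $(\varepsilon,\delta)$-SP for $\mu$ if, for all $j$, all $v,w\in W$ and all events $B$,
$$\Pr_{\mu_{j,v}}[M(X)\in B]\le e^\varepsilon\Pr_{\mu_{j,w}}[M(X)\in B]+\delta. \tag{1}$$

For $j\in\tau$, let $\delta_{j,\tau}(\varepsilon)$ be the least $\delta$ for which $M(X)=F(X_\tau)$ satisfies (1) at the index $j$. The *sampling privacy curve* is $\mathrm{SPC}_F(\varepsilon)=\max_j\mathbf E_{\tau\ni j}\,\delta_{j,\tau}(\varepsilon)$. For i.i.d. entries it is the SP curve of $F$ on a database of size $m$. By [7, Theorem 1],
$$F\circ\mathrm{SAMP}\ \text{ is }\ \big(\ln(1+\lambda(e^{\varepsilon}-1)),\ \lambda\,\mathrm{SPC}_F(\varepsilon)\big)\text{-SP}. \tag{2}$$

**Definition 3 (Admissible Query).** Fix $\delta_1\ge0$. A query $F$ is *admissible* if $F\circ\mathrm{SAMP}$ is $(2\lambda,\delta_1)$-SP for $\mu$.

By (2), the condition $\lambda\,\mathrm{SPC}_F(1)\le\delta_1$ is sufficient. Admissibility refers only to the original distribution $\mu$, never to a distribution conditioned on earlier answers.

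**Definition 4 (Real and Fresh Game).** Fix $j$ and $v$. In round $t=1,\dots,k$, an analyst chooses an admissible query $F^t$. The choice depends on its coins and on the transcript $H_{t-1}=(a_1,\dots,a_{t-1})$. It receives the answer $a_t$ of $F^t\circ\mathrm{SAMP}$, computed with an independent template.

In the *real game*, one database $X\sim\mu_{j,v}$ serves all rounds. In the *fresh game*, every round uses an independent database from $\mu_{j,v}$.

A round of the fresh game is a DP mechanism with the single input $v$, where any two values are neighbors. Hence every DP composition theorem applies to that game.

## 3 Repeated Subsampling

In this section we fix $j$, $v$ and a deterministic analyst, and study the real game under $\nu=\mu_{j,v}$. We fix a tolerance $0<\kappa\le1/16$ and assume $\lambda\le1/8$ and $r\le n^2$. In particular, $n\ge8$. Put
$$\xi=10\lambda+\delta_1/\lambda,\qquad \omega=\lambda L+\xi .$$

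**Definition 5 (Answer Distributions).** For a fixed query $F$ and a fixed database $X$, let $u(a)$ be the average of $F_a(X_\tau)$ over all templates. Define $u^{+i}$, $u^{-i}$ and $u^{-S}$ by averaging only over templates that contain $i$, avoid $i$, or are disjoint from $S$, respectively.

For a new database drawn from $\nu$, let $p^{i,x}$ be the answer distribution given that $i$ is sampled and its value is replaced by $x$. Let $p^-$ be the answer distribution given that $j$ is not sampled.

A subscript $t$ means that $F^t$ is substituted for $F$. Note that $p^-$ and $u^{-j}$ do not depend on $v$.

**Lemma 1.** *If $F$ is admissible, then $p^{i,x}(B)\le4p^-(B)+\xi$ for all $i$, $x$ and $B\subseteq A$.*

*Proof.* Let $\bar p$ be the answer distribution under $\mu$. Let $\bar p^{\,i,x}$ and $\bar p^{\,-i}$ be its versions where $i$ is sampled with value $x$, or is not sampled. Under $\mu_{i,x}$ the answer has distribution $(1-\lambda)\bar p^{\,-i}+\lambda\bar p^{\,i,x}$. Both this distribution and $\bar p^{\,-i}$ are within TV distance $\lambda$ of $\bar p$. Since $e^{2\lambda}-1\le3\lambda$, admissibility gives, for every $y$,
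$$\bar p^{\,i,x}(B)-\bar p^{\,i,y}(B)\le3(\bar p(B)+\lambda)+\delta_1/\lambda .$$

Choose $i'\ne i$ uniformly and draw $y\sim\mu_{i'}$. A uniform template $\tau\ni i$ contains $i'$ with probability at most $\lambda$. Given that it does not, $(\tau\setminus\{i\})\cup\{i'\}$ is a uniform template avoiding $i$. By the symmetry of $F$,
$$\mathbf E_y\,\bar p^{\,i,y}(B)\le\bar p^{\,-i}(B)+\lambda\le\bar p(B)+2\lambda .$$
Thus $\bar p^{\,i,x}(B)\le4\bar p(B)+5\lambda+\delta_1/\lambda$. Finally, $p^{i,x}(B)\le\bar p^{\,i,x}(B)+\lambda$ and $\bar p(B)\le p^-(B)+\lambda$. ∎

Next we measure how much the transcript depends on a block of $m$ entries.

**Definition 6 (Block Dependence).** Let $P$ be the law of $(X,H_k)$. For an $m$-set $S$, let $Q^S$ be its law when all templates are drawn from $[n]\setminus S$. On $(X,H_t)$, the density of $Q^S$ with respect to $P$ is
$$M_t^S=\prod_{s\le t}Y_s^S,\qquad Y_s^S=\frac{u_s^{-S}(a_s)}{u_s(a_s)} .$$
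For a uniform $m$-set $S$ independent of the game, put
$$\eta_t=\mathbf E_S\,\mathbf E_P\big(|M_t^S-1|-\kappa\big)_+ .$$

The density exists because $u(a)=0$ implies $u^{-S}(a)=0$. Small block dependence forces the next query to behave as on a new database, for all entries simultaneously.

**Lemma 2.** *For each $t$ there is a function $Z_t\ge20\lambda L$ of $(X,H_{t-1})$ with $\mathbf EZ_t\le16\eta_{t-1}+21\lambda L$ such that, almost surely,*
$$|U-V|\le4\kappa V+22\sqrt{\lambda LV}+Z_t \tag{3}$$
*for all pairs $(U,V)=(u_t^{-j}(a),p_t^-(a))$ and $(U,V)=(u_t^{+i}(a),p_t^{i,X_i}(a))$ with $a\in A$, $i\in[n]$.*

*Proof.* Write $H=H_{t-1}$, $F=F^t$ and $N=\lfloor1/(2\lambda)\rfloor\ge1/(4\lambda)$. Independently of the game, draw uniformly random disjoint $m$-sets $S_1,\dots,S_N$. Let $R$ be the set of remaining indices, so that $|R|\ge n/2$. Let $\mathcal G_b$ be the $\sigma$-field generated by all these sets and by $H,X_R,X_{S_1},\dots,X_{S_b}$.

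*Step 1: the law of one block.* Fix the sets, and let $S=S_b$ and $G=(H,X_R,X_{S_1},\dots,X_{S_{b-1}})$. Let $P_G$ be the law of $G$ under $P$, and $\nu_S$ the law of $X_S$. We take densities of $(G,X_S)$ with respect to $P_G\times\nu_S$. Under $P$ there is a density $\rho(G,x)$, since the entries are independent and $H$ has finite range. Under $Q^S$, the block $X_S$ is independent of $G$, so the density is a function $\psi(G)$.

The function $z\mapsto(|z-1|-\kappa)_+$ is convex. By the data processing inequality, each of
$$e_1=(|\psi-\rho|-\kappa\rho)_+,\qquad e_2=(|\psi-1|-\kappa)_+$$
has integral at most $\mathbf E_P(|M_{t-1}^S-1|-\kappa)_+$. Moreover,
$$|\rho-1|\le\kappa\rho+\kappa+e_1+e_2\le\kappa|\rho-1|+2\kappa+e_1+e_2 ,$$
and therefore
$$|\rho-1|\le4\kappa+2(e_1+e_2). \tag{4}$$
Put $\zeta_b=2\int(e_1+e_2)\,d\nu_S$. This variable is $\mathcal G_{b-1}$-measurable. Since $S_b$ is uniform, $\mathbf E\zeta_b\le4\eta_{t-1}$.

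*Step 2: concentration.* To every pair $(U,V)$ we assign an *owner* and a test $g(S,x)\in[0,1]$, defined for $m$-sets $S$ avoiding the owner and $x\in W^S$.

- For $U=u_t^{-j}(a)$, the owner is $j$ and $g(S,x)=F_a(x)$.
- For $U=u_t^{+i}(a)$, the owner is $i$ and $g(S,x)=\frac1m\sum_{l\in S}F_a(x_{S\setminus\{l\}},X_i)$.

Averaged over these $S$, the values $g(S,X_S)$ give $U$, and the values $\int g(S,x)\,d\nu_S(x)$ give $V$.

Suppose that the owner lies in $R$. Then the test and $V$ are $\mathcal G_0$-measurable. Put
$$g_b=g(S_b,X_{S_b}),\qquad \bar g_b=\mathbf E[g_b\mid\mathcal G_{b-1}],\qquad V_b=\int g(S_b,x)\,d\nu_{S_b}(x).$$
By (4), $|\bar g_b-V_b|\le4\kappa V_b+\zeta_b$.

Let $s=\min(1,\sqrt{\lambda L/V})$, with $s=1$ if $V=0$. Since $e^{\pm sg_b}\le1\pm sg_b+s^2g_b$, the partial products of $\exp(\pm s(g_b-\bar g_b)-s^2\bar g_b)$ are supermartingales. By Markov's inequality,
$$\Big|\sum_b(g_b-\bar g_b)\Big|\le s\sum_b\bar g_b+5L/s$$
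fails with probability at most $2n^{-5}$. Let $\mathcal E$ be the event that it fails for some pair whose owner lies in $R$. There are $(n+1)r\le2n^3$ pairs, so $\Pr[\mathcal E]\le4n^{-2}$. For all pairs with owner in $R$ we obtain
$$\Big|\frac1N\sum_b(g_b-V_b)\Big|\le\frac{4\kappa+2s}N\sum_bV_b+\frac{20\lambda L}s+\frac2N\sum_b\zeta_b+\mathbf 1_{\mathcal E}. \tag{5}$$

*Step 3: averaging.* Define
$$Z_t=20\lambda L+2\,\mathbf E\Big[\frac2N\sum_b\zeta_b+\mathbf 1_{\mathcal E}\ \Big|\ X,H\Big].$$
Its expectation is at most $20\lambda L+16\eta_{t-1}+8n^{-2}$, which gives the stated bound.

Fix $(X,H)$ and a pair $(U,V)$. This fixes $s$. Average (5) over the sets, conditioned on the owner lying in $R$. This event has probability at least $1/2$, and given it each $S_b$ is uniform among the sets avoiding the owner. Hence
$$|U-V|\le(4\kappa+2s)V+20\lambda L/s+Z_t-20\lambda L .$$
Now (3) follows from $sV\le\sqrt{\lambda LV}$ and $\lambda L/s\le\lambda L+\sqrt{\lambda LV}$. ∎

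Since $22\sqrt{\lambda LV}\le V/4+484\lambda L$, inequality (3) implies $|U-V|\le V/2+26Z_t$. Combining this with Lemma 1 and $u^{-j}\le u/(1-\lambda)$ gives, for all $i$ and $a$,
$$p_t^-(a)\le3u_t(a)+52Z_t,\qquad u_t^{+i}(a)\le18u_t(a)+338(Z_t+\xi). \tag{6}$$

So no single entry makes an answer much more likely, unless the answer is rare. The next lemma turns this into a statement about removing $m$ entries at once. It applies even when $m^2\gg n$, where almost every template meets the removed block.

**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds with $\beta=C_1\lambda L$. Fix a database and a query. Suppose that $z\ge\lambda$ and $u^{+i}(a)\le18u(a)+z$ for all $i,a$. Then*
$$\mathbf E_S\sum_{a:\,u(a)>0}u(a)\Big(\Big|\frac{u^{-S}(a)}{u(a)}-1\Big|-\beta\Big)_+^2\le Cr\lambda^2Lz .$$

*Proof.* We show that each answer contributes at most $C\lambda^2Lz$. Fix $a$ with $u=u(a)>0$. The function $f(\tau)=F_a(X_\tau)/u\le1/u$ is a probability density with respect to the uniform distribution on templates. Under it, $i$ is sampled with probability $\theta_i=\lambda u^{+i}(a)/u$. Thus
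$$\sum_i\theta_i=m,\qquad\lambda\le\theta^*:=\max_i\theta_i\le\lambda(18+z/u).$$

*Reduction to a linear term.* The ratio $u^{-S}(a)/u$ is the average of $f$ over the neighbors of $S$ in the Kneser graph on $m$-sets. This averaging operator is symmetric, with eigenvalues
$$(-1)^d\binom{n-m-d}{m-d}\Big/\binom{n-m}m,\qquad d=0,\dots,m$$
(see [14]). Their absolute values are at most $(2\lambda)^d$. For $d=0$ the eigenfunctions are the constants. For $d=1$ they are the functions $\tau\mapsto\sum_{i\in\tau}c_i$ with $\sum_ic_i=0$.

Taking inner products with $\mathbf 1[i\in\tau]$ shows that the component of $f$ for $d=1$ has coefficients $c_i=\frac{n-1}{\lambda(n-m)}(\theta_i-\lambda)$. Therefore
$$\frac{u^{-S}(a)}u-1=\ell(S)+\ell'(S),\qquad\ell(S)=-\frac{n(n-1)}{(n-m)^2}\sum_{i\in S}(\theta_i-\lambda),$$
where $u\,\mathbf E_S\ell'(S)^2\le u(2\lambda)^4\,\mathbf Ef^2\le16\lambda^4$. It remains to bound $u\,\mathbf E_S(|\ell(S)|-\beta)_+^2$.

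*The size of the linear term.* Put $\Theta=\sum_i(\theta_i-\lambda)^2\le m$. The factor $n(n-1)/(n-m)^2$ is at most $2$, so $\mathbf E_S\ell(S)^2\le4\lambda\Theta$.

We bound $\Theta$ by the entropy argument of Impagliazzo, Moore and Russell [13]. Let $h$ be the binary entropy in nats. The entropy of a template drawn from $f$ is at most $\sum_ih(\theta_i)$. It is at least
$$\ln\Big(u\binom nm\Big)\ge nh(\lambda)-\ln\frac{n+1}u .$$
Taylor expansion at $\lambda$, with $h''\le-1/\theta^*$ on $(0,\theta^*)$, gives $\sum_ih(\theta_i)\le nh(\lambda)-\Theta/(2\theta^*)$. Consequently,
$$\Theta\le8\theta^*L\qquad\text{if }u>n^{-2}.$$

There are three cases.

1. If $u\le n^{-2}$, then $u\,\mathbf E_S\ell^2\le4\lambda m/n^2\le4\lambda^2z$.
2. If $n^{-2}<u<z$, then $\theta^*\le19\lambda z/u$. Hence $u\,\mathbf E_S\ell^2\le C\lambda^2Lz$.
3. If $u\ge z$, then $\theta^*\le19\lambda$. The $m$ terms of $\sum_{i\in S}(\theta_i-\lambda)$ have mean zero and absolute value at most $19\lambda$. Their variances add up to $\lambda\Theta\le152\lambda^2L$. Bernstein's inequality remains valid for sampling without replacement [12, Theorem 4]. For large $C_1$ it gives $\Pr_S[|\ell|>\beta]\le n^{-5}$. Since $|\ell|\le2n$, the contribution is at most $4n^{-3}\le4\lambda^2z$. ∎

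We can now close the induction.

**Lemma 4.** *Let $\kappa^2=C_2\,rk\lambda^2L^3$ for a sufficiently large absolute constant $C_2$, and suppose that $\kappa\le1/16$. Then $\eta_t\le\omega$ and $\mathbf E(Z_t+\xi)\le C\omega$ for all $t\le k$.*

*Proof.* We have $\eta_0=0$. Assume that $\eta_s\le\omega$ for all $s<t$. Lemma 2 gives $\mathbf E(Z_s+\xi)\le37\omega$ for $s\le t$. By (6), Lemma 3 applies to $(X,F^s)$ with $z=338(Z_s+\xi)$. Hence
$$\mathbf E_S\sum_{s\le t}\mathbf E_P\big(|Y_s^S-1|-\beta\big)_+^2\le Crk\lambda^2L\,\omega .$$
For fixed $S$ we have $\mathbf E_P[Y_s^S\mid X,H_{s-1}]=1$. Also $\beta\le\kappa$ if $C_2\ge C_1^2$. Lemma 5 of the appendix, averaged over $S$, yields
$$\eta_t\le C\exp\Big(-\frac{\kappa^2}{128k\beta^2}\Big)+\frac{Crk\lambda^2L\,\omega}{\kappa^2}\le Cn^{-C_2/(128C_1^2)}+\frac{C\omega}{C_2}.$$
Here $C$ does not depend on $C_2$ or $t$, and $\omega\ge1/n$. For large $C_2$, both terms are at most $\omega/2$. ∎

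## 4 Composition by Subsampling

### 4.1 Sampling without Replacement

Let $X_{-j}$ denote the noncritical entries.

**Theorem 1.** *Fix $\mu$, an index $j$ and an analyst asking $k$ admissible queries with $r$ answers. There is a simulator, independent of $v$, that runs the analyst and forwards its queries to the fresh game, with the following property. For every $v\in W$, the simulator's output is within TV distance*
$$\gamma=C\Big(rk\big(\delta_1+\lambda^2\ln^3n\big)+\sqrt{rk\lambda^3\ln n}\Big)$$
*of the analyst's coins, the transcript $H_k$ and the entries $X_{-j}$ in the real game, taken jointly. For $k\ge1/\lambda$ the square root can be omitted.*

*Proof.* It suffices to prove the bound for each fixing of the coins. Choose $\kappa$ as in Lemma 4. If $\kappa>1/16$, then $\gamma\ge1$ for a suitable $C$. Otherwise $\lambda\le1/8$ and $r\le n^2$, so Section 3 applies.

*The simulator.* It first draws $X_{-j}$ according to $\mu$. In each round it forwards the analyst's query to the fresh game. The answer has distribution $(1-\lambda)p^-+\lambda p^+$, where $p^+=p^{j,v}$.

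The simulator computes $p^-$ and $u^{-j}$, which does not require $v$. It then applies the following Markov kernel $\mathcal K$. An answer $a$ is kept with probability $\min(1,u^{-j}(a)/p^-(a))$, and is always kept if $p^-(a)=0$. An answer that is not kept is replaced by a draw from the distribution proportional to $(u^{-j}-p^-)_+$. The result is passed to the analyst. At the end, the simulator outputs $X_{-j}$ and the answers it passed on.

By construction, $p^-\mathcal K=u^{-j}$. Given $X_{-j}$ and the transcript so far, the simulated and the real answer therefore have the distributions
$$\tilde u=(1-\lambda)u^{-j}+\lambda p^+\mathcal K,\qquad u=(1-\lambda)u^{-j}+\lambda u^{+j}.$$

*One round.* Write $p^+=p'+p''$ with $p'=\min(p^+,4p^-)$. By Lemma 1, $p''$ has total mass at most $\xi$. The mass of $p'$ that $\mathcal K$ moves out of or into $a$ is at most four times the corresponding mass of $p^-$. Thus
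$$|p^+\mathcal K(a)-p^+(a)|\le4|u^{-j}(a)-p^-(a)|+\xi .$$
Apply (3) to $(u^{-j},p^-)$ and to $(u^{+j},p^+)$. By (6) and Lemma 1, both $p_t^-(a)$ and $p_t^+(a)$ are at most $C(u_t(a)+Z_t+\xi)$. Using $\lambda L\le Z_t$, we find that almost surely in the real game
$$|\tilde u_t(a)-u_t(a)|\le C\lambda\Big(\kappa u_t(a)+\sqrt{\lambda L\,u_t(a)}\Big)+e_t,\qquad e_t=C\lambda(Z_t+\xi). \tag{7}$$

*All rounds.* Expectations below refer to the real game, and $\mathbf E_t$ conditions on $(X,H_{t-1})$. Put $Y_t=\tilde u_t(a_t)/u_t(a_t)$ and $M_t=Y_1\cdots Y_t$. The distance to be bounded equals $\mathbf E(1-M_k)_+$.

Write $Y_t-1=A_t+B_t$, where $A_t$ is $Y_t-1$ clipped to absolute value at most $C\lambda(\kappa+\sqrt{\lambda L/u_t(a_t)})$, with the constant from (7). Then
$$\mathbf E_tA_t^2\le C\lambda^2(\kappa^2+r\lambda L),\qquad\mathbf E_t|B_t|\le re_t,\qquad|\mathbf E_tA_t|\le2re_t .$$
For the last inequality, note that $1-\mathbf E_tY_t$ is the $\tilde u_t$-mass of the answers with $u_t(a)=0$. By (7), this mass is at most $re_t$.

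Let $\sigma$ be the first $t$ with $M_t>2$, or $k$ if there is none. Then $(1-M_k)_+\le|M_\sigma-1|$, and
$$M_\sigma-1=\sum_{t\le\sigma}M_{t-1}(A_t-\mathbf E_tA_t)+\sum_{t\le\sigma}M_{t-1}(\mathbf E_tA_t+B_t),$$
where every factor $M_{t-1}$ is at most $2$. The first sum has orthogonal increments. With Lemma 4 we get
$$\mathbf E(1-M_k)_+\le2\Big(\sum_t\mathbf EA_t^2\Big)^{1/2}+6r\sum_t\mathbf Ee_t\le C\Big(\lambda\sqrt k\,\kappa+\sqrt{rk\lambda^3L}+rk\lambda\omega\Big).$$
The theorem follows from $\lambda\sqrt k\le\kappa$ and $\lambda\omega\le11\lambda^2L+\delta_1$. ∎

The simulator is itself an analyst in the fresh game. So if a DP composition theorem gives $(\varepsilon,\delta)$ for that game, the real game is $(\varepsilon,\delta+(1+e^\varepsilon)\gamma)$-SP.

**Corollary 1 (Advanced Composition).** *Let $k\ge1/\lambda$, $\varepsilon_0\le1$ and $0<\delta'<1$. Suppose that each of $k$ adaptively chosen queries has $r$ answers and satisfies $\mathrm{SPC}_F(\varepsilon_0)\le\delta_0$. Put*
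$$\varepsilon_1=\ln(1+\lambda(e^{\varepsilon_0}-1)),\qquad\varepsilon=\varepsilon_1\sqrt{2k\ln(1/\delta')}+k\varepsilon_1(e^{\varepsilon_1}-1).$$
*If $\varepsilon\le1$, answering the queries on independent samples of one database is $(\varepsilon,\delta)$-SP with*
$$\delta=\delta'+O\big(rk(\lambda\delta_0+\lambda^2\ln^3n)\big).$$

*Proof.* By (2), every sampled query is $(\varepsilon_1,\lambda\delta_0)$-SP, and $\varepsilon_1\le2\lambda$. By advanced composition for DP [10], the fresh game is $(\varepsilon,k\lambda\delta_0+\delta')$-DP in $v$. Apply Theorem 1 with $\delta_1=\lambda\delta_0$. ∎

For i.i.d. entries, the privacy assumption says only that each query is $(\varepsilon_0,\delta_0)$-SP on a database of size $m$.

### 4.2 Sampling with Replacement and Poisson Sampling

Since queries may be randomized, other sampling techniques reduce to Theorem 1. In each case, admissibility is required of the query together with the technique actually used.

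*Smaller samples.* A query can discard random entries, so the sample size may vary up to $m$. In the same way, $(\varepsilon_1,\delta_1)$-SP sampled queries with $2\lambda<\varepsilon_1\le1$ are covered by increasing $m$ to $\lceil\varepsilon_1n/2\rceil$.

*Sampling with replacement.* Draw the pattern of repetitions among $m$ independent uniform indices. Fill it with distinct entries of $X_\tau$ in random order. This produces exactly a sample with replacement, so Theorem 1 holds unchanged.

*Poisson sampling with rate $\lambda_0$.* Take $m=\min(n,\lceil6\lambda_0n+3\log_2n\rceil)$. By the Chernoff bound, the Poisson sample has more than $m$ entries with probability at most $n^{-3}$. Truncating it to size $m$ increases $\delta_1$ by $O(n^{-3})$ and changes either game by at most $kn^{-3}$ in TV. Both changes are absorbed in $\gamma$. Hence Theorem 1 holds with $\lambda=O(\lambda_0+L/n)$.

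### 4.3 Limits of Composition

The following attack first overfits to the noncritical entries, using the correlation idea behind tracing attacks [11]. It then asks a query that is unbiased on new data. On the actual database, the query is biased whenever a marked entry is drawn.

**Theorem 2.** *Let $m\ge3$ be odd, $n\ge2m$ and $k\ge2$. There are i.i.d. entries over a finite set, values $v,w$, and an analyst asking at most $k$ one-bit queries with the following properties. Every sampled query is $(3\lambda/\sqrt m,0)$-SP, and hence admissible. The real transcripts for $X_j=v$ and $X_j=w$ have TV distance at least*
$$\max\big\{c\min(1,k\lambda^2),\ 1-7e^{-ck\lambda^2}\big\}.$$

*Proof.* Let $d\le k/2$ be odd. An entry consists of $d$ uniform signs $z_{i,1},\dots,z_{i,d}$ and a mark that is present with probability $q$, all independent. Here $q>0$ will be sufficiently small.

In round $t\le d$, the analyst asks for $a_t=\mathrm{Maj}_{i\in\tau}\,z_{i,t}$. It then asks the following query $d$ times. If the sample has no marked entry, return a uniform sign. Otherwise, replace the signs of the marked entries by new uniform signs and return
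$$\mathrm{Maj}_{t\le d}\big(a_t\cdot\mathrm{Maj}_{i\in\tau}\,z_{i,t}\big).$$

*Privacy of each query.* For odd $l$, each degree-one Fourier coefficient of the majority of $l$ signs is $b_l=2^{1-l}\binom{l-1}{(l-1)/2}$. Wallis' inequality and Parseval's identity give $2/\pi\le lb_l^2\le1$.

With one entry fixed, a query of the first phase has answer probabilities $(1\pm\lambda b_m)/2$. For fixed $a_1,\dots,a_d$, the answer to the second query is uniform unless the fixed entry is drawn together with another, marked entry. This has probability at most $\lambda mq$. For small $q$, all answer probabilities thus lie between $(1-\lambda/\sqrt m)/2$ and $(1+\lambda/\sqrt m)/2$. This gives the privacy claim.

*The bias.* Give entry $j$ uniform signs, and compare the cases that it is marked and unmarked. By convexity, a lower bound on TV for these two mixtures also holds for some pair $v,w$. We condition on no other entry being marked. This changes the distance by at most $2nq$, which is as small as we like.

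If $j$ is unmarked, the second phase returns independent uniform signs. If $j$ is marked, then given the database and the first phase, it returns independent signs with mean $\lambda J$. Here $J\in[-1,1]$ is the mean answer given that $j$ is drawn.

Let $\varphi(x)$ be the expected majority of $d$ independent signs with mean $x$. Fix a template $\tau\ni j$ of the second phase. The $d$ inputs of the outer majority are then independent and identically distributed. Let $\tau_t$ be the template of round $t$. The mean of the $t$-th input is the expected sum of the squared Fourier coefficients of majority over the subsets of $\tau_t\cap(\tau\setminus\{j\})$. The singletons contribute $\lambda(m-1)b_m^2\ge\lambda/3$. Hence
$$\mathbf EJ\ge\varphi(\lambda/3).$$

*The first bound.* Put $y=d\lambda^2$ and $s=db_d$. We have $\varphi(0)=0$ and $\varphi'(x)=s(1-x^2)^{(d-1)/2}$. Thus $|\varphi(x)-sx|\le sd|x|^3/6$. For $y\le1/4$ this gives $\mathbf EJ\ge s\lambda/4$. In the marked case, the majority of the answers of the second phase therefore has expectation
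$$\mathbf E\varphi(\lambda J)\ge\frac{s^2\lambda^2}4-\frac{sd\lambda^3}6\ge\frac y{2\pi}-\frac{y^{3/2}}6\ge\frac y{14}.$$
In the unmarked case it has expectation $0$, so the distance is at least $y/28$. Take the largest odd $d\le\min(k/2,1/(4\lambda^2))$.

*The second bound.* Take the largest odd $d\le k/2$. Hoeffding's inequality gives $\mathbf EJ\ge1-2e^{-y/18}$, so $\Pr[J<1/2]\le4e^{-y/18}$. Test whether the average answer of the second phase exceeds $\lambda/4$. By Hoeffding's inequality, the two error probabilities add up to at most $4e^{-y/18}+2e^{-y/32}\le6e^{-y/32}$.

Using the better of the two choices of $d$ proves the theorem. ∎

In the fresh game, each of these queries has relative entropy $O(\lambda^2/m)$ between $v$ and $w$. By Pinsker's inequality, the fresh transcripts have distance $O(\lambda\sqrt{k/m})$. Thus every simulator has error $\Omega(k\lambda^2)$ when $C/m\le k\lambda^2\le1$. Together, Theorems 1 and 2 determine the number of admissible one-bit queries that can always be answered safely when $\delta_1=0$. It is $\lambda^{-2}$, up to a factor $O(\ln^3n)$.

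The number of answers also has to be restricted.

**Theorem 3.** *Let $m=2$, let $r\in[n^5,2n^5]$ be prime, and let the entries be uniform in $\mathbb Z_r$. The sampled query $F(x,y)=x+y$ is $(0,0)$-SP. Asking it $k=2\lceil n^{4/3}\ln n\rceil$ times distinguishes any two values $v\ne w$ with TV distance $1-o(1)$.*

*Proof.* With one entry fixed, the answer is uniform, which proves privacy.

View the templates as edges on $[n]$. With probability $1-o(1)$, the first $k/2$ edges give $j$ at least $n^{1/3}$ distinct neighbors. Each later edge joins two of these with probability $\Omega(n^{-4/3})$. So with probability $1-o(1)$ there is a triangle through $j$. Its three answers satisfy $a+a'-a''=2X_j$.

We test whether some three answers satisfy $a+a'-a''=2v$. Suppose that $X_j=w$, and fix the templates. Each such expression either equals $2w$, or involves another entry with coefficient $-1$, $1$ or $2$ and is uniform. The test thus accepts with probability at most $k^3/r=o(1)$. ∎

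Here $k\lambda^2=n^{-2/3+o(1)}$. Hence $r$ in Theorem 1 cannot be replaced by $r^{1/8}$, let alone by $\ln r$.

Finally, negligible $\delta$ is impossible in general, even for two queries.

**Theorem 4.** *Let $m\ge2$, $n\ge2m$ and $\varepsilon\ge0$. There are i.i.d. entries and a $(2\lambda,0)$-SP sampled one-bit query such that asking it twice is $(\varepsilon,\delta)$-SP only if $\delta\ge ce^{-\varepsilon}\lambda^6$.*

*Proof.* Let $W=\{0,1,2\}$, where $1$ and $2$ each have probability $q/m$ and $q\le\lambda$. The query answers yes if the sample contains both $1$ and $2$. Otherwise it answers yes with probability $q$. With one entry fixed, both symbols occur with probability at most $\lambda q+q^2\le2\lambda q$. This implies $(2\lambda,0)$-SP.

Let $X_j=1$. With probability $\Omega(q/\lambda)$, another entry equals $2$. Both templates contain these two entries with probability at least $\lambda^4/4$. So two yes answers have probability at least $c'q\lambda^3$, for an absolute constant $0<c'\le1$. For $X_j=0$ they have probability at most $3q^2$. Hence $\delta\ge c'q\lambda^3-3e^\varepsilon q^2$. Choose $q=c'e^{-\varepsilon}\lambda^3/6$. ∎

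## 5 Trade-off Functions for Composed Queries

The trade-off function of two distributions maps $\alpha$ to the least type II error of a randomized test whose type I error is at most $\alpha$. As in [7], a mechanism is *$T$-SP* if the trade-off function of its outputs under $\mu_{j,v}$ and $\mu_{j,w}$ is at least $T$ for all $j,v,w$.

If $T_t$ is the trade-off function of $(P_t,Q_t)$, then $T_1\otimes\dots\otimes T_k$ denotes that of $(\prod_tP_t,\prod_tQ_t)$. Dong, Roth and Su [9] proved that an adaptive composition of $T_t$-DP mechanisms is $(T_1\otimes\dots\otimes T_k)$-DP, and that this is tight.

**Theorem 5.** *Suppose that in round $t$ the analyst always asks an admissible query with $r$ answers whose sampled version is $T_t$-SP. Let $T=T_1\otimes\dots\otimes T_k$, and let $\gamma$ be as in Theorem 1. For all $j,v,w$, the trade-off function $T_{\mathrm{real}}$ of $(H_k,X_{-j})$ in the real game satisfies*
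$$T_{\mathrm{real}}(\alpha)\ge T(\min(1,\alpha+\gamma))-\gamma .$$

*Proof.* By [9] and post-processing, the simulator's outputs for $v$ and $w$ have trade-off function at least $T$. By Theorem 1, the two errors of any test change by at most $\gamma$ each when the real game is replaced by the simulation. ∎

## 6 Conclusion

With independent subsampling, the statistical privacy of queries with few answers can be accounted for by the rules of differential privacy. Each query has to be checked only against the original distribution. For pure privacy and $k\ge1/\lambda$, reusing the database costs an additive $\tilde O(k\lambda^2)$, and both this cost and the limit of about $\lambda^{-2}$ queries are optimal.

The bounds are asymptotic, and we have not optimized the constants. The exact dependence on $r$ remains open. Also, Theorem 2 shows optimality for an error that is uniform over the privacy curve. At a fixed $\varepsilon>0$ and for $k\ll\lambda^{-2}$, the best $\delta$ lies between the bounds of Theorems 1 and 4.

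## Appendix A. Products of Likelihood Ratios

**Lemma 5.** *Let $Y_1,\dots,Y_t\ge0$ be adapted to a filtration, each with conditional mean $1$ given the past. Put $M_s=Y_1\cdots Y_s$. For $0<\beta,\kappa\le1/2$ and $\Psi=\sum_s\mathbf E(|Y_s-1|-\beta)_+^2$,*
$$\mathbf E(|M_t-1|-\kappa)_+\le10\exp\Big(-\frac{\kappa^2}{128t\beta^2}\Big)+\frac{81\Psi}{\kappa^2}.$$

*Proof.* Let $\sigma$ be the first $s$ with $|M_s-1|>\kappa$, or $\infty$ if there is none. If $\sigma>t$, the integrand vanishes. Otherwise it is at most $M_t+1$. By optional stopping, $\mathbf E[M_t\mathbf 1_{\sigma\le t}]=\mathbf E[M_\sigma\mathbf 1_{\sigma\le t}]$. Since $(y-2)_+\le(|y-1|-\beta)_+^2$, we have
$$M_\sigma\le2Y_\sigma\le4+2(|Y_\sigma-1|-\beta)_+^2 .$$
The left side of the claim is therefore at most $5\Pr[\sigma\le t]+2\Psi$.

Split $Y_s-1$ into its value clipped to $[-\beta,\beta]$ and the remainder. Subtract the conditional mean from each part. The two means add up to zero, so $Y_s-1=A_s+B_s$ with martingale differences satisfying $|A_s|\le2\beta$ and $\sum_s\mathbf EB_s^2\le\Psi$.

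If $\sigma\le t$, one of the sums
$$\sum_{s\le\min(\sigma,t)}M_{s-1}A_s,\qquad\sum_{s\le\min(\sigma,t)}M_{s-1}B_s$$
exceeds $\kappa/2$ in absolute value. In both sums, $M_{s-1}\le2$. Azuma's inequality for the first and Chebyshev's inequality for the second give
$$\Pr[\sigma\le t]\le2\exp\Big(-\frac{\kappa^2}{128t\beta^2}\Big)+\frac{16\Psi}{\kappa^2}.$$
The claim follows. ∎
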